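\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Db}{\overline{\mathbf{D}}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lb}{\overline{\Lambda}}
\newcommand{\vr}{\mathrm{v}}
\newcommand{\one}{\mathbf{1}}

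\begin{document}

\title{Optimal issue of CAT bonds under uncertainty:\\ A short proof of the viscosity characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Baradel's theorem that the value function of the problem of issuing CAT bonds with unknown parameters is the unique bounded viscosity solution of a quasi-variational system. A single estimate compares the value function with the iterates of a deterministic operator, and the theorem follows by differentiating along the flow. We make explicit three conditions that the original statement leaves tacit: compatible terminal data, symmetry between the bonds, and continuity of the jump operator. Examples show that none of them can be omitted. On the other hand, the comparison principle, originally a hypothesis, follows from the original standing assumptions.
\end{abstract}

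\section{Introduction}

An insurer exposed to natural disasters can pass part of the risk to the market by issuing CAT bonds. In the model of Baradel \cite{B}, the frequency of the disasters, their severity and the law of the coupons depend on unknown parameters, which are learned by the Bayes rule, and up to $\kappa$ bonds may run together. The main result, \cite[Theorem 3.1]{B}, identifies the value function $\vr$ as the unique viscosity solution of a quasi-variational system, provided that a comparison principle holds.

The proof in \cite{B} adapts that of Baradel, Bouchard and Dang \cite[Section 4]{BBD}. Its obstacle is that the observation filtration depends on the control and on the initial data. One half of a dynamic programming principle gives a sub-solution. A second dynamic programming principle, for problems on time grids, gives a super-solution as a relaxed limit. Comparison then identifies the two. In related Bayesian problems, the same obstacle has been handled by a change of measure and Lipschitz estimates \cite{BC}, or by the stochastic Perron method \cite{CKM}.

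We use instead the fact that the state moves deterministically between two events, an event being a disaster or an issue. Optimizing up to the first event defines an explicit operator $\T$, which preserves continuity. We prove directly that
\begin{equation}\label{idea}
|\vr-\T^n w_0|\le \frac{\text{a continuous function}}{n}
\end{equation}
for an explicit $w_0$. Hence $\vr$ is continuous and $\vr=\T\vr$, and both viscosity inequalities follow by differentiating along the flow. No control is ever shifted or concatenated. There is no time grid and no relaxed limit, and comparison serves only for uniqueness. Besides the Bayes rule, the proof quotes two textbook facts: the compensation formula for Poisson measures and the Jankov--von Neumann selection theorem.

The operator $\T$ is not ours. It is the single-jump-or-intervention operator of Costa and Davis \cite{CD}, which builds on the work of Gugerli \cite{G} on optimal stopping; see also \cite{D}, and \cite{L} for viscosity solutions in that setting. The closest works are those of Bayraktar and Ludkovski \cite{BL}, who use this approach to track a hidden Markov chain from a compound Poisson process, and of de Saporta, Dufour and Geeraert \cite{SDG}, who build nearly optimal strategies from the iterates, as we do. These two papers assume bounded intensities, finitely many actions and intervention costs bounded away from zero. None of this is available here, and we do not use their results. The points specific to our proof are the following. The control-dependent filtration is avoided by conditioning in one way for the disasters and in another way for the coupons (Lemma \ref{cond}). The boundary condition at maturity is obtained by rescaling the ages of the bonds (Lemma \ref{cont}). Finally, \eqref{idea} comes from a pathwise count of the events.

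The statement of \cite{B} needs a correction. It relies on three conditions that are not listed there, which we collect in Assumption \ref{tacit}. If any one of them is dropped, the system may have no bounded solution. This is the only way in which the statement can fail: even without them, a bounded solution must equal $\vr$ (Corollary \ref{cor}).

Section 2 sets up the model and Section 3 states the theorem, which is proved in Section 4. The last two sections are complements and are not used in that proof. Section 5 shows that the comparison hypothesis is redundant, and Section 6 contains the counterexamples.

\section{The framework}

\subsection{General framework}

Fix a horizon $T>0$ and an initial time $t\in[0,T]$. The unknown parameters $\lambda_0,\gamma_0,\upsilon_0$ take values in Polish spaces, and their prior is $f(p)\otimes m^\gamma\otimes m^\upsilon$. Here $p$ belongs to an open or compact subset $\mathbf P$ of a Euclidean space, $f$ is a homeomorphism onto a set of probability measures, and $m=(m^\gamma,m^\upsilon)$ belongs to a product $\mathbf M$ of two locally compact sets of probability measures. Sets of measures carry the weak topology, and $\langle\cdot,\cdot\rangle$ denotes integration.

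Given the parameters, the disasters form a Poisson measure $N$ on $(t,T]\times(\R^d\setminus\{0\})$ with intensity $\Lambda(s,\lambda_0)\,ds\,\Upsilon(\gamma_0,du)$, where $\Upsilon$ is a probability kernel. We write $N_s$ for the number of disasters in $(t,s]$, $\mathcal F^N_s$ for the $\sigma$-field generated by their dates and sizes, and $\Upsilon(m^\gamma,\cdot):=\int\Upsilon(\gamma,\cdot)\,m^\gamma(d\gamma)$.

The type $a$ of a bond belongs to a compact set $\mathbf A\subset\R^{d+1}$. It fixes a notional and a closed layer $A(a)$, the set $\{(a,u):u\in A(a)\}$ being Borel. If the $i$-th bond has type $a$ and is issued at time $s$, when the output is $x\in\R^d$, its coupon is $r_i=\mathfrak C_0(s,x,a,\upsilon_0,\epsilon_i)$. The $\epsilon_i$ are i.i.d.\ and independent of $N$ and of the parameters.

\begin{assumption}\label{prior}
\textup{(i)} There are maps $h_1,h_2$ such that, for all $(t,p)$, we have $p+h_2(t,p)\in\mathbf P$, the solution of
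\[
dP_s=h_1(s,P_s)\,ds+h_2(s,P_{s-})\,dN_s,\qquad P_t=p,
\]
stays in $\mathbf P$, and $f(P_s)$ is the law of $\lambda_0$ given $\mathcal F^N_s$.

\textup{(ii)} The laws of a severity and of a coupon have Borel densities $\mathrm q_\gamma(u\mid\gamma)$ and $\mathrm q_\upsilon(r\mid s,x,a,\upsilon)$ with respect to measures that do not depend on the parameter. The Bayes maps
\[
\mathfrak M_\gamma(m^\gamma;u)\propto\mathrm q_\gamma(u\mid\cdot)\,m^\gamma,\qquad
\mathfrak M_\upsilon(m^\upsilon;r,s,x,a)\propto\mathrm q_\upsilon(r\mid s,x,a,\cdot)\,m^\upsilon
\]
are Borel and leave $\mathbf M$ stable.
\end{assumption}

\subsection{The state and its moves}

The bonds are stored in slots $j\in\bK:=\{1,\dots,\kappa\}$ and have maturity $\ell>0$. A slot is either free, $c_j=l_j=\partial$, or holds a bond with characteristics $c_j=(x_j,r_j,a_j)\in\R^d\times\R\times\mathbf A$ and age $l_j\in[0,\ell)$. A state is
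\[
\xi=(t,x,c,l,p,m).
\]
The state space $\D$ is the topological disjoint union of the sets $\D_\bJ$, $\bJ\subset\bK$, on which the occupied slots are those of $\bJ$. We set $\D_T:=\D\cap\{t=T\}$. Allowing ages in $[0,\ell]$ defines $\Db_\bJ$ and $\Db$. The map $\pi:\Db\to\D$ frees the slots whose bonds have age $\ell$.

The state moves in three ways.
\begin{itemize}
\item A \emph{disaster} of size $u$ sends $\xi$ to the state $\Gamma(\xi,u)$ obtained as follows. The occupied slots $j$ with $u\in A(a_j)$ are freed. The output $x$ increases by $\beta(t,x,u)$ plus the sum of their payoffs $F(t,x,c_j,l_j;u)$. The pair $(p,m^\gamma)$ becomes $(p+h_2(t,p),\mathfrak M_\gamma(m^\gamma;u))$.
\item An \emph{issue} of type $a$ with coupon $r$ sends $\xi\notin\D_\bK$ to $\Gamma_+(\xi,a,r)$. The first free slot receives $(x,r,a)$ with age $0$, the output increases by $H(t,x,a)$, and $m^\upsilon$ becomes $\mathfrak M_\upsilon(m^\upsilon;r,t,x,a)$.
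\item Otherwise the state follows the \emph{flow} $\xi_s=(s,x_s,c_s,l_s,p_s,m)$, $s\in[t,T]$. Ages grow at unit speed, slot $j$ is freed at the maturity date $t+\ell-l_j$, and
\[
\dot x_s=\mu(s,x_s)+\overline C(s,c_s),\qquad \dot p_s=h_1(s,p_s).
\]
\end{itemize}

\begin{assumption}\label{coef}
The maps $\Lambda$, $\gamma\mapsto\Upsilon(\gamma,\cdot)$, $\mathfrak M_\gamma$, $\mu$, $\overline C$, $\beta$, $F$, $h_1$, $h_2$ are continuous. The maps $\mu$ and $h_1$ are Lipschitz in their second argument, uniformly in time. The maps $H$ and $\mathfrak C_0$ are Borel.
\end{assumption}

Assumptions \ref{prior} and \ref{coef} are part of the setting of \cite{B}, and they are in force throughout.

The path $s\mapsto\xi_s$ is right-continuous in $\D$. For $\xi\in\Db$ we put $\xi_s:=(\pi\xi)_s$. We denote by $\bar\xi_s\in\Db$ the same point with the matured bonds left in their slots at age $\ell$, so that $\xi_s=\pi\bar\xi_s$. If $\xi^n\to\xi$ in $\Db$, the rates $\overline C(s,c^n_s)$ converge boundedly outside the maturity dates of $\xi$. Gronwall's lemma therefore gives:
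\begin{equation}\label{flow}
\begin{gathered}
(\xi,s)\mapsto\bar\xi_s\ \text{ is continuous, and}\\
\xi^n_s\to\xi_s\text{ in }\D\ \text{ if $s\in(t,T]$ is not a maturity date of $\xi$.}
\end{gathered}
\end{equation}

\subsection{The control and the gain function}

A control is a sequence $\phi=(\tau_i,\alpha_i)_{i\ge1}$ of non-decreasing dates in $[t,T]\cup\{\infty\}$ and of types in $\mathbf A$. We set $r_i:=0$ if $\tau_i=\infty$. At a given date, maturities are processed first, then the disaster if there is one, then the issues in order. All $\sigma$-fields are completed. The information available for the $i$-th decision is
\[
\mathcal G^i_s:=\mathcal F^N_s\vee\sigma\big(r_j\one_{\{\tau_j\le s\}},\ j<i\big).
\]
The control is \emph{admissible} if $\tau_i$ is a $(\mathcal G^i_s)$-stopping time, $\alpha_i$ is $\mathcal G^i_{\tau_i}$-measurable and, on $\{\tau_i\le T\}$, the state $Y_i$ just before the $i$-th issue has a free slot.

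An \emph{event} is a disaster or an issue. Two successive issues in the same slot are separated by a disaster or by a time at least $\ell$. Whatever the control, the number of events is therefore at most
\begin{equation}\label{count}
\mathcal N:=\kappa(1+T/\ell)+(\kappa+1)N_T .
\end{equation}
Let $Z^\infty\in\D_T$ be the state at time $T$, after all events. Given a bounded continuous function $g$ on $\D_T$, the value function is
\[
\vr(\xi):=\sup_{\phi\text{ admissible}}\E[g(Z^\infty)].
\]

\begin{remark}
We have spelled out two conventions of \cite{B}. A coupon is observed only after the decision to issue. Issues are allowed at time $T$ and at the instant a slot is freed, as the boundary conditions below require.
\end{remark}

\subsection{Bayesian updates}

Set $\Lb(t,p):=\langle f(p),\Lambda(t,\cdot)\rangle$, also written $\Lb(\xi)$. For a bounded Borel function $\varphi$ on $\D$, set
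\[
\I\varphi(\xi):=\int\varphi(\Gamma(\xi,u))\,\Upsilon(m^\gamma,du),\qquad
\K^a\varphi(\xi):=\E\big[\varphi\big(\Gamma_+(\xi,a,\mathfrak C_0(t,x,a,\upsilon_0,\epsilon_1))\big)\big].
\]
We put $\K\varphi:=\sup_{a\in\mathbf A}\K^a\varphi$ outside $\D_\bK$, and $\K\varphi:=-\infty$ on $\D_\bK$. The first lemma deals with the fact that $\Lambda$ may be unbounded.

\begin{lemma}\label{rate}
The function $\Lb$ is finite and continuous, and
\begin{equation}\label{tilt}
\Lambda(t,\cdot)\,f(p)=\Lb(t,p)\,f(p+h_2(t,p)).
\end{equation}
In particular $\nu(t,p):=\E[N_T]=\int_t^T\Lb(s,p)\,ds$ is finite and continuous.
\end{lemma}

\begin{proof}
Let $\chi_0:=1/(1+\max_s\Lambda(s,\cdot))$ and $p^+:=p+h_2(t,p)$. For $t<T$ and $\chi$ bounded and continuous, Assumption \ref{prior} gives, as $s\downarrow t$,
\[
\E\big[(\chi\chi_0)(\lambda_0)\one_{\{N_s=1\}}\big]=\Prob(N_s=1)\big(\langle f(p^+),\chi\chi_0\rangle+o(1)\big).
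\]
Divided by $s-t$, the left side tends to $\langle f(p),\Lambda(t,\cdot)\chi\chi_0\rangle$, by bounded convergence. Comparing with the case $\chi=1$, we get
\[
\langle f(p),\Lambda(t,\cdot)\chi\chi_0\rangle=\rho(t,p)\langle f(p^+),\chi\chi_0\rangle,
\qquad\rho(t,p):=\frac{\langle f(p),\Lambda(t,\cdot)\chi_0\rangle}{\langle f(p^+),\chi_0\rangle}.
\]
The function $\rho$ is continuous, and the identity extends to $t=T$ by continuity. Since $\chi_0>0$, it means that $\Lambda(t,\cdot)f(p)=\rho(t,p)f(p^+)$. Taking total masses gives $\Lb=\rho$.
\end{proof}

The disasters are independent of $(\upsilon_0,(\epsilon_i)_i)$. To predict a disaster, we may thus reveal all the randomness of the coupons, and use the control-free filtration
\[
\mathcal H_s:=\mathcal F^N_s\vee\sigma(\upsilon_0,(\epsilon_i)_i).
\]
To predict the $i$-th coupon, we may reveal all the disasters, and use $\mathcal G^i_T$. By induction on $i$, we have $\mathcal G^i_s\subset\mathcal H_s$ for every admissible control. Let $M^\gamma_s$ be the $m^\gamma$-component of the state at time $s$, which depends only on $N$.

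\begin{lemma}\label{cond}
\textup{(i)} For every bounded $(\mathcal H_s)$-predictable function $\eta(s,u)$,
\[
\E\int\eta(s,u)\,N(ds,du)=\E\int_t^T\Lb(s,P_s)\int\eta(s,u)\,\Upsilon(M^\gamma_s,du)\,ds .
\]
\textup{(ii)} For every admissible control and every bounded Borel $\varphi$,
\[
\E\big[\varphi(\Gamma_+(Y_i,\alpha_i,r_i))\mid\mathcal G^i_T\big]=\K^{\alpha_i}\varphi(Y_i)\quad\text{on }\{\tau_i\le T\}.
\]
\end{lemma}

\begin{proof}
(i) The likelihood of the disasters $(\zeta_j,u_j)$ observed in $(t,s]$ is
\[
e^{-\int_t^s\Lambda(s',\lambda)ds'}\prod\nolimits_j\Lambda(\zeta_j,\lambda)\ \times\ \prod\nolimits_j\mathrm q_\gamma(u_j\mid\gamma).
\]
It factorizes, so the law of $(\lambda_0,\gamma_0)$ given $\mathcal F^N_s$ is the product $f(P_s)\otimes M^\gamma_s$. By independence, this is also its law given $\mathcal H_s$. The compensation formula \cite[Chapter VIII]{Br}, applied given the parameters and the $\epsilon_i$, says that
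\[
\E\int\eta\,dN=\int_t^T\E\Big[\Lambda(s,\lambda_0)\int\eta(s,u)\,\Upsilon(\gamma_0,du)\Big]ds .
\]
It remains to condition on $\mathcal H_s$, for each fixed $s$.

(ii) Let $m_i$ be the result of updating $m^\upsilon$ at the issues of index less than $i$. We claim that $m_i$ is the law of $\upsilon_0$ given $\mathcal G^i_T$. For $i=1$ this is independence. Assume it for $i$. The variables $\tau_i,\alpha_i,Y_i$ are $\mathcal G^i_T$-measurable, and $\mathcal G^i_T\subset\sigma(N,\upsilon_0,\epsilon_1,\dots,\epsilon_{i-1})$. Hence $(\upsilon_0,\epsilon_i)$ has law $m_i\otimes\mathrm{Law}(\epsilon_1)$ given $\mathcal G^i_T$, which gives (ii). Since $\mathcal G^{i+1}_T=\mathcal G^i_T\vee\sigma(r_i)$, the Bayes rule gives the claim for $i+1$.
\end{proof}

The proof also shows that the $(p,m)$-components of $Z^\infty$ describe the posterior laws given all the observations $\bigvee_i\mathcal G^i_T$. Thus $\vr$ is indeed the value function of \cite{B}.

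\section{Value function characterization}

On $\D_\bJ$, the derivative along the flow is
\[
\mathcal D\varphi:=\partial_t\varphi+(\mu+\overline C)\cdot D_x\varphi+\sum_{j\in\bJ}\partial_{l_j}\varphi+h_1\cdot D_p\varphi .
\]
With our convention on $\D_\bK$, the system (3.1)--(3.3) of \cite{B} reads
\begin{align}
\min\big\{-\mathcal Dw+\Lb\,(w-\I w),\ w-\K w\big\}&=0&&\text{on }\D\setminus\D_T,\label{pde}\\
w&=G:=g\vee\K g&&\text{on }\D_T,\label{term}\\
\lim_{\D\ni\xi'\to\xi}w(\xi')&=(w\vee\K w)(\pi\xi)&&\text{for }\xi\in\Db\setminus\D.\label{bord}
\end{align}

\begin{definition}\label{def}
A test function is a continuous function $\varphi$ on some $\D_\bJ$ which is $C^1$ in $(t,x,l,p)$. A bounded upper-semicontinuous function $U$ on $\D$ is a \emph{sub-solution} if
\[
\min\big\{-\mathcal D\varphi+\Lb\,(U-\I U),\ U-\K U\big\}(\xi)\le0
\]
whenever $\varphi$ is a test function and $\xi\notin\D_T$ maximizes $U-\varphi$ on $\D_\bJ$, and if \eqref{term}--\eqref{bord} hold with $\le$ and $\limsup$. \emph{Super-solutions} are defined symmetrically. A bounded function $w$ is a \emph{viscosity solution} if its upper and lower semicontinuous envelopes $w^*$ and $w_*$ are respectively a sub- and a super-solution.
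\end{definition}

A disaster can take the state out of $\D_\bJ$, where the test function is defined, so we apply $\I$ to $U$ itself. The resulting inequality implies the one written with $\I\varphi$, for any extension of $\varphi$ that touches $U$ from above, and similarly for super-solutions. Theorem \ref{main} therefore holds for that reading too.

The next two assumptions are those of \cite{B}.

\begin{assumption}\label{Kc}
If $\varphi$ is bounded and upper- (resp.\ lower-) semicontinuous on $\D$, then $\K\varphi$ is upper- (resp.\ lower-) semicontinuous.
\end{assumption}

\begin{assumption}\label{comp}
If $U$ is a sub-solution, $V$ is a super-solution and $U\le V$ on $\D_T$, then $U\le V$ on $\D$.
\end{assumption}

We now state the conditions that are tacit in \cite{B}. A function is \emph{symmetric} if it is invariant under permutations of the slots.

\begin{assumption}\label{tacit}\leavevmode
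\begin{itemize}
\item[\textup{(i)}] $G\ge\K G$, and $G\circ\pi$ is continuous on $\Db\cap\{t=T\}$.
\item[\textup{(ii)}] $g$ and $\overline C$ are symmetric.
\item[\textup{(iii)}] $\I\varphi$ is continuous on $\D$ whenever $\varphi$ is bounded and continuous.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (i) says that the terminal datum obeys the constraints of the system. It costs no generality, since no bounded solution exists without it (Corollary \ref{cor}). It holds for the gain function of \cite[Section 7.5]{B}, for which $G=g$. Condition (ii) says that the slots are mere labels, which is taken for granted in \cite[Remark 4.1]{B}.

Condition (iii) is the continuity of the jump term, on which \cite[Section 4]{B} relies. It does not follow from Assumption \ref{coef} alone, because $\Gamma$ involves the indicators of the layers. It does follow if their edges are not charged, that is, if for all $a$ and $\gamma$ the map $(a',u')\mapsto\one_{A(a')}(u')$ is continuous at $(a,u)$ for $\Upsilon(\gamma,\cdot)$-almost every $u$. Indeed, the measure $\delta_\xi\otimes\Upsilon(m^\gamma,\cdot)$ depends continuously on $\xi$, and it then gives no mass to the discontinuities of $\varphi\circ\Gamma$.
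\end{remark}

\begin{theorem}\label{main}
Let Assumptions \ref{prior}, \ref{coef}, \ref{Kc}, \ref{comp} and \ref{tacit} hold. Then $\vr$ is continuous and is the unique bounded viscosity solution of \eqref{pde}--\eqref{bord}.
\end{theorem}

By Proposition \ref{comparison} below, Assumption \ref{comp} can be removed from this statement.

\section{Viscosity solution properties}

In this section Assumptions \ref{Kc} and \ref{tacit} hold. We first study the operator $\T$, then compare its iterates with $\vr$, and finally deduce the theorem.

\subsection{Optimization up to the first event}

Let $\mathcal C$ be the set of bounded symmetric functions $\varphi$ on $\D$ such that $\varphi\circ\pi$ is continuous on $\Db$ and $\varphi=G$ on $\D_T$. By Assumption \ref{tacit}, it contains
\[
w_0(t,x,c,l,p,m):=G(T,x,c,l,p,m).
\]
For $\varphi\in\mathcal C$ and $\xi\in\Db$, set
\[
e_s:=\exp\Big(-\int_t^s\Lb(\xi_{s'})\,ds'\Big),\qquad I_s:=\int_t^se_{s'}\,(\Lb\,\I\varphi)(\xi_{s'})\,ds',
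\]
and
\begin{equation}\label{T}
\T\varphi(\xi):=\big(I_T+e_TG(\xi_T)\big)\vee\sup_{s\in[t,T]}\big(I_s+e_s\K\varphi(\xi_s)\big).
\end{equation}
The first term corresponds to waiting for a disaster. The second corresponds to issuing at time $s$, unless a disaster comes first.

\begin{lemma}\label{cont}
If $\varphi\in\mathcal C$, then $(\xi,s)\mapsto\K\varphi(\xi_s)$ is upper-semicontinuous, $\T\varphi\in\mathcal C$, and $\|\T\varphi\|_\infty\le\|\varphi\|_\infty$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $S:\D\to\Db$ replace each age $l_j$ by $(2l_j)\wedge\ell$, and let $\xi/2$ denote $\xi$ with its ages halved. An issue ignores the existing ages and creates the age $0$. By symmetry of $\varphi$, the slot that it uses is irrelevant. Hence
\[
\K\varphi(\pi\xi)=\K(\varphi\circ\pi\circ S)(\xi/2)\qquad\text{for }\xi\in\Db_\bJ,\ \bJ\ne\bK .
\]
The right side is continuous by Assumption \ref{Kc}. On $\Db_\bK$, the function $(\K\varphi)\circ\pi$ is then continuous on each closed face $\{l_j=\ell\}$, as one sees by freeing slot $j$, and it equals $-\infty$ off these faces. So it is upper-semicontinuous on $\Db$. The first claim follows from \eqref{flow}.

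\textbf{Step 2.} By \eqref{flow}, Lemma \ref{rate}, Assumption \ref{tacit}(iii) and dominated convergence, $e_s$ and $I_s$ are continuous in $(\xi,s)$. The first term of \eqref{T} is therefore continuous on $\Db$. The second is upper-semicontinuous, by Step 1 and compactness of $[0,T]$.

Since $\K\varphi=\K G\le G$ on $\D_T$, the date $s=T$ can be dropped from \eqref{T}. Since $s\mapsto\K\varphi(\xi_s)$ is right-continuous, so can $t$ and the maturity dates of $\xi$. By \eqref{flow} and Assumption \ref{Kc}, each remaining term is continuous at $\xi$. Thus $\T\varphi=(\T\varphi)\circ\pi$ is also lower-semicontinuous on $\Db$.

Finally, $\T\varphi$ is symmetric and equals $G\vee\K G=G$ on $\D_T$. The bound follows from $e_s+\int_t^se_{s'}\Lb(\xi_{s'})\,ds'=1$.
\end{proof}

\begin{lemma}\label{along}
Let $\varphi\in\mathcal C$, $\psi:=\T\varphi$, and
\[
\sigma(\xi):=\inf\{s\in[t,T]:\psi(\xi_s)=\K\varphi(\xi_s)\},\qquad\inf\emptyset:=\infty .
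\]
Then $\psi\ge\K\varphi$, the function $\sigma$ is Borel, and the infimum is attained when finite. Moreover, for $s\in[t,T]$,
\begin{equation}\label{ode}
\psi(\xi_s)-\psi(\xi)\le\int_t^s\big(\Lb\,(\psi-\I\varphi)\big)(\xi_{s'})\,ds',\quad\text{with equality if }s\le\sigma(\xi).
\end{equation}
\end{lemma}

\begin{proof}
Taking $s=t$ in \eqref{T} gives $\psi\ge\K\varphi$. By Lemma \ref{cont}, the set $\{(\xi,s):\psi(\xi_s)\le\K\varphi(\xi_s)\}$ is closed. So $\sigma$ is lower-semicontinuous, and attained when finite.

Since $(\xi_s)_{s'}=\xi_{s'}$, formula \eqref{T} at the point $\xi_s$ reads
\[
R_s:=I_s+e_s\psi(\xi_s)=\big(I_T+e_TG(\xi_T)\big)\vee\max_{s'\in[s,T]}\big(I_{s'}+e_{s'}\K\varphi(\xi_{s'})\big).
\]
Hence the continuous function $R$ is non-increasing. If $R_t$ equals the first term on the right, then $R$ is constant. Otherwise $R_t$ is attained at some date $s'$. Then $R$ is constant on $[t,s']$ and $\psi(\xi_{s'})=\K\varphi(\xi_{s'})$. In both cases $R$ is constant up to $\sigma(\xi)\wedge T$. Now \eqref{ode} follows from
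\[
d\psi(\xi_s)=\big(\Lb\,(\psi-\I\varphi)\big)(\xi_s)\,ds+e_s^{-1}dR_s .\qedhere
\]
\end{proof}

\subsection{The main estimate}

\begin{proposition}\label{est}
Let $w_n:=\T^nw_0$. For all $\xi\in\D$ and $n\ge1$,
\begin{equation}\label{error}
|\vr-w_n|(\xi)\le\frac{2\|g\|_\infty}{n}\Big(\kappa(1+T/\ell)+(\kappa+1)\nu(t,p)\Big).
\end{equation}
\end{proposition}

\begin{proof}
Given an admissible control, let $\theta_k$ be the date of the $k$-th event and $Z^k$ the state just after it, with $(\theta_0,Z^0):=(t,\xi)$. If there are fewer than $k$ events, set $(\theta_k,Z^k):=(T,Z^\infty)$. Then $\theta_k$ is an $(\mathcal H_s)$-stopping time and $Z^k$ is $\mathcal H_{\theta_k}$-measurable. We write $Z^k_s$ for the flow started from $Z^k$.

\textbf{Step 1: one event.} Let $\varphi,\psi,\sigma$ be as in Lemma \ref{along}. We split the expectation of
\[
\Delta:=\varphi(Z^{k+1})-\psi(Z^k_{\theta_{k+1}})
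\]
according to the nature of event $k+1$.
\begin{itemize}
\item If there is no such event, then $\Delta=0$, because $\varphi=\psi$ on $\D_T$.
\item It is a disaster exactly when $N$ has a point in $(\theta_k,\theta_{k+1}]$. Apply Lemma \ref{cond}(i) to $\eta(s,u)=\one_{\{\theta_k<s\le\theta_{k+1}\}}[\varphi(\Gamma(Z^k_s,u))-\psi(Z^k_s)]$. This case contributes
\[
\E\int_{\theta_k}^{\theta_{k+1}}\big(\Lb\,(\I\varphi-\psi)\big)(Z^k_s)\,ds .
\]
\item It is the $i$-th issue exactly on $\Omega_i:=\{\tau_i\le T,\ i+N_{\tau_i}=k+1\}$, which belongs to $\mathcal G^i_T$. By Lemma \ref{cond}(ii), this case contributes $\E[\one_{\Omega_i}(\K^{\alpha_i}\varphi-\psi)(Y_i)]$.
\end{itemize}
Add the expectation of \eqref{ode}, written at the point $Z^k$ with $s=\theta_{k+1}$. The time integrals are integrable, since $\E[N_T]<\infty$, and they cancel. We obtain
\begin{equation}\label{step}
\E[\varphi(Z^{k+1})]-\E[\psi(Z^k)]\le\sum_i\E\big[\one_{\Omega_i}(\K^{\alpha_i}\varphi-\psi)(Y_i)\big]\le0,
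\end{equation}
and the first inequality is an equality if $\theta_{k+1}\le\sigma(Z^k)$.

\textbf{Step 2: upper bound.} Sum \eqref{step} over $k<n$, with $(\varphi,\psi)=(w_{n-k-1},w_{n-k})$. This gives $\E[w_0(Z^n)]\le w_n(\xi)$. On $\{\mathcal N<n\}$ we have $Z^n=Z^\infty$, hence $w_0(Z^n)\ge g(Z^\infty)$. Since the control is arbitrary,
\[
\vr(\xi)\le w_n(\xi)+2\|g\|_\infty\Prob(\mathcal N\ge n).
\]

\textbf{Step 3: lower bound.} Fix $\varepsilon>0$. For $k<n$, let $(\varphi,\psi)$ be as in Step 2 and let $\sigma_k$ be the corresponding function $\sigma$. The set of pairs $(\xi',a)$ with $\xi'\notin\D_\bK$ and $\K^a\varphi(\xi')\ge\K\varphi(\xi')-\varepsilon$ is Borel and has non-empty sections. By the Jankov--von Neumann theorem \cite[Proposition 7.49]{BS}, such a set contains the graph of a universally measurable map $a_k:\D\setminus\D_\bK\to\mathbf A$.

Consider the following rule. After event $k<n$, issue a bond at time $\sigma_k(Z^k)$, with the type that $a_k$ assigns to the current state, unless a disaster comes first or $\sigma_k(Z^k)=\infty$. After event $n$, issue nothing. Each decision is a universally measurable function of the past disasters and the earlier coupons. It is taken at a state where $\K\varphi=\psi>-\infty$, so a slot is free. The rule is thus an admissible control.

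For this control, $\theta_{k+1}\le\sigma_k(Z^k)$ and the sum in \eqref{step} is at least $-\varepsilon$. Hence $\E[w_0(Z^n)]\ge w_n(\xi)-n\varepsilon$. On $\{\mathcal N<n\}$, the number $k$ of events is less than $n$, so $\sigma_k(Z^k)=\infty$. In particular $G>\K G\ge\K g$ at $Z^\infty$, which forces $w_0(Z^n)=G(Z^\infty)=g(Z^\infty)$. Therefore
\[
\vr(\xi)\ge w_n(\xi)-n\varepsilon-2\|g\|_\infty\Prob(\mathcal N\ge n).
\]
Let $\varepsilon\to0$, and apply Markov's inequality to \eqref{count}.
\end{proof}

\subsection{Sub- and super-solution properties}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{error}, $w_n\to\vr$ uniformly as long as $(t,p)$ stays in a compact set. Hence $\vr\in\mathcal C$. For fixed $\xi$, formula \eqref{T} only involves a compact set of values of $(t,p)$, so we can pass to the limit in $w_{n+1}=\T w_n$. Thus $\vr=\T\vr$, and Lemma \ref{along} applies with $\varphi=\psi=\vr$. In particular $\vr\ge\K\vr$. Together with $\vr\in\mathcal C$, this gives \eqref{term} and \eqref{bord}.

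Let $\xi\in\D_\bJ$ with $t<T$. For $s$ close to $t$, the flow stays in $\D_\bJ$. Divide \eqref{ode} by $s-t$ and let $s\downarrow t$. If $\varphi$ is a test function and $\xi$ minimizes $\vr-\varphi$, we get
\[
\mathcal D\varphi(\xi)\le\big(\Lb\,(\vr-\I\vr)\big)(\xi).
\]
So $\vr$ is a super-solution. If $\xi$ maximizes $\vr-\varphi$ and $\vr(\xi)>\K\vr(\xi)$, then $\sigma(\xi)>t$. In this case \eqref{ode} is an equality near $t$, and we get the reverse inequality. So $\vr$ is a sub-solution.

If $w$ is another bounded viscosity solution, then $w^*\le G\le w_*$ on $\D_T$, and Assumption \ref{comp} gives $w^*\le\vr\le w_*$.
\end{proof}

\section{The comparison principle}

In \cite[Proposition 5.1]{B}, comparison is derived from the existence of an auxiliary function with six properties. We show that no such hypothesis is needed. Assumption \ref{tacit} is not used in this section.

\begin{proposition}\label{comparison}
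Under Assumptions \ref{prior}, \ref{coef} and \ref{Kc}, every sub-solution $U$ lies below every super-solution $V$, both in the sense of Definition \ref{def}.
\end{proposition}

We combine two classical devices: the passage from viscosity inequalities to Dini derivatives along trajectories, see \cite{BCD}, and the perturbation by a strict super-solution, see \cite{I,B}.

\begin{lemma}\label{dini}
Let $\xi\in\D\setminus\D_T$. Then $V(\xi)\ge\K V(\xi)$ and
\[
\limsup_{s\downarrow t}\frac{V(\xi_s)-V(\xi)}{s-t}\le\big(\Lb\,(V-\I V)\big)(\xi).
\]
If $U(\xi)>\K U(\xi)$, then
\[
\liminf_{s\downarrow t}\frac{U(\xi_s)-U(\xi)}{s-t}\ge\big(\Lb\,(U-\I U)\big)(\xi).
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of states outside $\D_T$ with the same $(c,m)$ as $\xi$. We view it as a locally compact subset of a Euclidean space, with points $z=(s,y)$, where $y$ collects the variables $(x,l,p)$.

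\textbf{Step 1.} The viscosity inequalities hold at local extrema relative to $\Sigma$. Indeed, let $\chi$ be $C^1$ with $U-\chi\le0=(U-\chi)(\hat z)$ on a compact neighbourhood $O$ of $\hat z$ in $\Sigma$. Write $\delta$ for the distance from $(c',m')$ to $(c,m)$. Since $U$ is bounded and upper-semicontinuous and $O$ is compact, there is a continuous function $\omega$ with $\omega(0)=0$ and $U(z,c',m')\le\chi(z)+\omega(\delta)$ for $z\in O$. Take a smooth cut-off $\eta(z)\in[0,1]$, equal to $1$ near $\hat z$ and to $0$ outside $O$. Then $\eta\,(\chi+\omega(\delta))+(1-\eta)\sup U$ is a test function that touches $U$ from above at $\hat z$. The case of $V$ is symmetric.

In particular, the minimizers $z^n$ of $V+n|\cdot-\,\xi|^2$ on a compact neighbourhood of $\xi$ in $\Sigma$ tend to $\xi$, and $V(\xi)\ge V(z^n)\ge\K V(z^n)$ for large $n$. Assumption \ref{Kc} gives $V(\xi)\ge\K V(\xi)$.

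\textbf{Step 2.} Let $U(\xi)>\K U(\xi)$ and fix $\alpha<(\Lb\,(U-\I U))(\xi)$. For fixed $u$, the map $\Gamma(\cdot,u)$ is continuous on $\Sigma$. By Fatou's lemma, $\I U$ is upper-semicontinuous on $\Sigma$. We can thus find $\varepsilon>0$ and a compact neighbourhood $O$ of $\xi$ in $\Sigma$, on which $|\alpha(s-t)|\le\varepsilon$, such that
\begin{equation}\label{near}
U>\K U\quad\text{and}\quad\Lb\,(U-\I U)>\alpha\qquad\text{on }O\cap\{U\ge U(\xi)-\varepsilon\}.
\end{equation}
Write $\xi_s=(s,y_s)$, and prolong $y_s$ slightly to the left of $t$ as a solution of the same differential equation. (If $\mathbf P$ is compact, first extend $h_1$ to a map that is Lipschitz in $p$ on the whole space.) Shrink $O$ so that $y_s$ is defined at all its dates. If $L$ is a Lipschitz constant of that equation, then
\[
\rho(s,y):=e^{-2Ls}|y-y_s|^2+((t-s)^+)^2\quad\text{satisfies}\quad\mathcal D\rho\le0 .
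\]
Take $s_1>t$ such that the arc $\{\xi_s:t\le s\le s_1\}$ is interior to $O$. Let $\chi_n:=\alpha(s-t)+n\rho$, and let $z^n$ maximize $U-\chi_n$ on $O\cap\{s\le s_1\}$. The maximum is at least $U(\xi)$. Hence \eqref{near} applies at $z^n$, and $\rho(z^n)\to0$, so that $z^n$ approaches the arc.

For large $n$, the date of $z^n$ must be $s_1$. Otherwise Step 1 and \eqref{near} would give $\mathcal D\chi_n(z^n)>\alpha$, whereas $\mathcal D\chi_n\le\alpha$. So $z^n\to\xi_{s_1}$, and $U(\xi_{s_1})\ge\limsup_nU(z^n)\ge U(\xi)+\alpha(s_1-t)$. This proves the claim on $U$. The same argument applies to $-V$, with no obstacle to consider.
\end{proof}

\begin{proof}[Proof of Proposition \ref{comparison}]
\textbf{Step 1.} A prime denotes the right derivative along the flow. Put $\Lambda_t^s:=\int_t^s\Lambda(s',\cdot)\,ds'$ and $E_s:=\langle f(p),e^{-\Lambda_t^s}\rangle$. Assumption \ref{prior}, used on $\{N_s=0\}$, gives $E_sf(p_s)=e^{-\Lambda_t^s}f(p)$. Hence $E_s\nu(s,p_s)=\langle f(p),e^{-\Lambda_t^s}\Lambda_s^T\rangle$. By Fubini's theorem and \eqref{tilt}, $E'=-E\Lb$ and $(E\nu)'=-E\Lb\,(1+\I\nu)$. Therefore
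\[
\nu'+\Lb\,(\I\nu-\nu)=-\Lb .
\]
Let $b_j:=l_j/\ell$ if slot $j$ is occupied, $b_j:=1$ if it is free, and
\[
\Psi:=\sum_{j\in\bK}b_j+(1+\kappa/\ell)(T-t)+(\kappa+1)\nu\ \ge0 .
\]
The sum $\sum_jb_j$ is continuous along the flow, with slope at most $\kappa/\ell$. It drops by $1$ at an issue and rises by at most $\kappa$ at a disaster. Hence
\begin{equation}\label{strict}
\K^a\Psi=\Psi-1\ \text{ outside }\D_\bK,\qquad\Psi'+\Lb\,(\I\Psi-\Psi)\le-1-\Lb .
\end{equation}

\textbf{Step 2.} Suppose that $U>V$ somewhere. For some small $\varepsilon>0$, the function $W:=U-V-\varepsilon\Psi$ has a supremum $\delta>\varepsilon$. By \eqref{strict},
\begin{equation}\label{gap}
\K U-\K V-\varepsilon\Psi\le\delta-\varepsilon\quad\text{outside }\D_\bK .
\end{equation}
Pick $\xi$ with $W(\xi)>\delta-\varepsilon$. The function $s\mapsto W(\xi_s)\vee(\delta-\varepsilon)$ is upper-semicontinuous on $[t,T]$: at the maturity dates, this follows from \eqref{bord} and \eqref{gap}. Replacing $\xi$ by a point of its path where the maximum is attained, we may assume that $W(\xi_s)\le W(\xi)$ for all $s\ge t$.

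Since $W\le0$ on $\D_T$, we have $t<T$. Since $V(\xi)\ge\K V(\xi)$, \eqref{gap} gives $U(\xi)>\K U(\xi)$. By Lemma \ref{dini} and \eqref{strict},
\[
0\ge\liminf_{s\downarrow t}\frac{W(\xi_s)-W(\xi)}{s-t}\ge\big(\Lb\,(W-\I W)+\varepsilon(1+\Lb)\big)(\xi)\ge\varepsilon,
\]
because $\I W\le\delta<W(\xi)+\varepsilon$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions \ref{prior}, \ref{coef} and \ref{Kc} hold. If \eqref{pde}--\eqref{bord} has a bounded viscosity solution $w$, then $w$ is continuous, Assumption \ref{tacit}\textup{(i)} holds, and $w=\vr$.
\end{corollary}

\begin{proof}
By Proposition \ref{comparison}, $w^*\le w_*$, so $w$ is continuous and equals $G$ on $\D_T$. By Lemma \ref{dini} and continuity, $w\ge\K w$ on $\D$. Then \eqref{bord} says that $w\circ\pi$ is the continuous extension of $w$ to $\Db$. At $t=T$ these facts are Assumption \ref{tacit}(i).

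Define $\sigma$ as in Lemma \ref{along}, with $\varphi=\psi=w$. When finite, it is attained, by right-continuity of the flow. It is universally measurable, because $\{\sigma<s\}$ is the projection of a Borel set. The function $s\mapsto w(\xi_s)$ is continuous and $s\mapsto\I w(\xi_s)$ is right-continuous, so the inequalities of Lemma \ref{dini} integrate to \eqref{ode}. These are the only properties of the pairs $(\varphi,\psi)$ used in the proof of Proposition \ref{est}. With every $w_k$ replaced by $w$, that proof gives $|\vr-w|(\xi)=O(1/n)$.
\end{proof}

\section{Benefits and limits}

Besides Theorem \ref{main}, the proof provides the error bound \eqref{error} and nearly optimal controls. It depends on the finite activity of $N$ and on the deterministic motion between events, so it does not cover the Brownian model of \cite{BBD}.

We close by showing that no part of Assumption \ref{tacit} can be omitted. In the examples, the parameters are known, $d=1$, $T<\ell$, $\Upsilon=\delta_1$, and the layer of the type $(k,1)$ is $[k,\infty)$. Unless stated otherwise, $\mathbf A=\{(1,1)\}$ and all coefficients, including $\Lambda$, vanish. Assumptions \ref{prior}, \ref{coef} and \ref{Kc} hold, and so does Assumption \ref{comp}, by Proposition \ref{comparison}. Each example violates exactly one part of Assumption \ref{tacit}. In each, Corollary \ref{cor} shows that the system has no bounded viscosity solution.

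\begin{example}[Terminal data]
Let $\kappa=2$ and let $g$ be the number of running bonds. When both slots are free, $G=1<2=\K G$.
\end{example}

\begin{example}[Symmetry]
Let $\kappa=2$, $g=\arctan x$ and $\overline C=\one_{\{c_2\ne\partial\}}-\one_{\{c_1\ne\partial\}}$. Start from $t=x=0$. If both slots are free, the first bond issued occupies slot $1$ until $T$, so $\vr=\K\vr=0$. If slot $1$ holds a bond of age $\ell-h$, with $h<T$, and slot $2$ is free, an immediate issue yields $\arctan(T-h)$. Letting $h\downarrow0$, we see that $\vr$ violates \eqref{bord}.
\end{example}

\begin{example}[Edges of the layers]
Let $\kappa=1$, $\mathbf A=[1,2]\times\{1\}$, $\Lambda=F=1$ and $g=\arctan x$. Start from $t=x=0$ with a bond of type $(k,1)$ and age $0$. If $k>1$, the bond never pays and blocks the slot, so $\vr=0$. If $k=1$, then $\vr\ge(1-e^{-T})\arctan1$. Hence $\vr$ is discontinuous.
\end{example}

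\end{document}
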